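# Limit Theory and Optimal Inference for an Explosive Autoregression under Arbitrary Stationary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blumensaat (2026) derives the limit law of least squares in an explosive autoregression for $\alpha$-mixing innovations with bounded second moments, and a feasible test for Gaussian ARMA innovations. We strengthen these results in three ways. First, the limit law holds under a logarithmic moment and mixing in the sense of ergodic theory. For stationary innovations, this form of mixing is necessary if the law is to hold for all initial values and jointly over consecutive sample sizes. Second, provided the path explodes, we construct valid confidence intervals for every stationary innovation process with a logarithmic moment, without mixing or ergodicity. Third, we determine the exact local asymptotic minimax risk for every such process, and attain it with an estimator that does not use the law of the innovations.

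## 1 Introduction

This paper answers three questions about an explosive first-order autoregression with dependent innovations. We ask how much dependence the classical limit law of least squares tolerates, when inference on the root is feasible, and how accurately the root can be estimated. The answer to the first question is ergodic-theoretic mixing. The other two are answered for all stationary innovations with a logarithmic moment under which the path explodes.

White (1958) and Anderson (1959) found that, for independent innovations, the scaled least-squares error converges to a ratio $y/z$ of independent averages of the innovations. Datta (1995) treated iid innovations with a logarithmic moment. Dehay (2015) obtained the limit for centered, square-integrable, $\alpha$-mixing innovations in a periodic model, and suggested that the mixing condition could be weakened. Blumensaat (2026, Theorems 2.1–2.3) allows non-centered and nonstationary innovations, again under second moments and $\alpha$-mixing. Magdalinos and Petrova (2024) cover drifting roots with short-memory linear innovations.

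Inference is harder, because the limit depends on the entire law of the innovation process. For iid innovations the bootstrap is valid (Basawa et al., 1989; Datta, 1995). Blumensaat (2026, Theorem 3.1) gives a feasible t-test for Gaussian ARMA innovations. Magdalinos and Petrova (2022) avoid the problem with a mildly explosive instrument. Their method also covers stable and unit roots, but gives up the rate $\rho^T$. The closest work on efficiency is Koul and Pflug (1990). For iid innovations with a suitably regular density, they obtain a translation-invariant limit experiment and construct adaptive Pitman-type estimators. We know of no corresponding result for the explosive root under dependence of unknown form.

Section 2 contains the limit theory for least squares. Section 3 contains the results on inference and optimality, of which Theorems 3.1 and 3.2 are the main ones. It ends with Gaussian ARMA innovations, where our intervals are asymptotically shorter than those from the t-test whenever there is autocorrelation.

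## 2 Results

### 2.1 Definitions

We observe $x_0,\dots,x_T$ from
$$x_t=\rho x_{t-1}+\epsilon_t,\qquad |\rho|>1, \tag{2.1}$$
where $x_0$ is a real random variable. In Anderson's notation, let $\beta:=\rho^{-1}$ and
$$A_T:=\sum_{t=1}^T\epsilon_tx_{t-1},\quad B_T:=\sum_{t=1}^Tx_{t-1}^2,\quad z_T:=\beta^{T-2}x_{T-1},\quad y_T:=\sum_{t=1}^T\beta^{T-t}\epsilon_t .$$
The least-squares estimator is $\hat\rho=\rho+A_T/B_T$. We study
$$N_T:=\frac{\rho^T}{\rho^2-1}(\hat\rho-\rho),\qquad \tau_T:=\operatorname{sign}(x_{T-1})\frac{A_T}{\sqrt{B_T}} .$$
Statistics take arbitrary fixed values where their formulas are undefined.

For a measure $\mu$ we write $\mu f:=\int f\,d\mu$. The distance $d_{BL}(\mu,\nu)$ is the supremum of $|\mu f-\nu f|$ over 1-Lipschitz $f$ with $|f|\le1$. All proofs are in the appendix.

### 2.2 Convergence Results

**Assumption 1.** $\int_0^\infty\sup_t\mathbb P(|\epsilon_t|>e^s)\,ds<\infty$.

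**Remark 2.1.** A uniformly bounded moment of any positive order suffices. For identically distributed innovations the assumption says that $\mathbb E\log^+|\epsilon_1|<\infty$. It cannot be weakened in the iid case: if it fails, the second Borel–Cantelli lemma gives $\limsup_t|\beta^t\epsilon_t|=\infty$, so $z_T$ diverges almost surely.

Under Assumption 1, Lemma A.1 shows that
$$z_T\overset{a.s.}{\to}z:=\rho x_0+\sum_{t\ge1}\beta^{t-1}\epsilon_t .$$
As in earlier work, we require that the path explodes.

**Assumption 2.** $\mathbb P(z=0)=0$.

**Lemma 2.1.** *Under Assumptions 1–2, for every $c\in(|\beta|,1)$, almost surely,*
$$N_T=\frac{y_T}{z}+O(c^T),\quad \tau_T=\sqrt{1-\beta^2}\,y_T+O(c^T),\quad x_{T-1}(\hat\rho-\rho)=(1-\beta^2)y_T+O(c^T).$$

**Remark 2.2.** The observable sign in $\tau_T$ removes $z$ from the approximation, so no symmetry condition is needed. For $\rho<-1$ this sign is eventually $(-1)^T\operatorname{sign}(z)$. The factor $(-1)^T$ should also appear in equation (2.9) of Blumensaat (2026).

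We replace $\alpha$-mixing by a condition on two blocks of fixed length, with no uniformity over events.

**Assumption 3.** For every $m$ and all bounded continuous $f,g:\mathbb R^{m+1}\to\mathbb R$,
$$\operatorname{cov}\big(f(x_0,\epsilon_1,\dots,\epsilon_m),\,g(\epsilon_{T-m},\dots,\epsilon_T)\big)\to0 .$$

**Theorem 2.1.** *Let Assumptions 1 and 3 hold, and let $y_T\overset{D}{\to}y$. Then $(y_T,z_T)\overset{D}{\to}(y,z)$ with $y$ and $z$ independent. If Assumption 2 also holds, then $(N_T,\tau_T)\overset{D}{\to}(y/z,\sqrt{1-\beta^2}\,y)$.*

### 2.3 Properties of $y$ and $z$ under Stationarity

**Assumption 4.** $(\epsilon_t)_{t\in\mathbb Z}$ is strictly stationary and $\mathbb E\log^+|\epsilon_0|<\infty$.

This implies Assumption 1. The sequence $Y_t:=\sum_{j\ge0}\beta^j\epsilon_{t-j}$ is then well defined and stationary, and $Y_T-y_T=\beta^TY_0$. Let $(Y'_t)$ be a copy of $(Y_t)$ that is independent of the innovations.

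Let $\theta$ be the shift on sequence space, so that $\epsilon_t\circ\theta=\epsilon_{t+1}$. The innovations are *mixing* if $\mathbb P(A\cap\theta^{-T}B)\to\mathbb P(A)\mathbb P(B)$ for all events $A,B$ of that space. Call $x_0$ *admissible* if it is a measurable function of $(\epsilon_t)_{t\le0}$ and Assumption 2 holds.

**Theorem 2.2.** *Let Assumption 4 hold, and fix $\rho$.*

*(i) Under Assumption 2, $\tau_T\overset{D}{\to}\sqrt{1-\beta^2}\,Y_0$.*

*(ii) The innovations are mixing if and only if, for every admissible $x_0$ and every $m\ge0$,*
$$(N_T,\dots,N_{T+m})\overset{D}{\to}(Y'_0,\dots,Y'_m)/z. \tag{2.2}$$

*(iii) Let $x_0=0$, and let the innovations be centered Gaussian with autocovariances $\gamma_h$ and $\gamma_0>0$. Then $N_T$ has a standard Cauchy limit if and only if $\gamma_h\to0$.*

Sufficient conditions for a continuous-time analogue of (iii) are given by El Machkouri, Es-Sebaiy and Ouknine (2015). Every time-invariant measurable function of an iid sequence is mixing, but it need not be $\alpha$-mixing. The next example is, up to sign, the time reversal of one in Andrews (1984).

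**Example 2.1.** Let $\eta_t$ be iid and uniform on $\{0,1\}$, and let $\epsilon_t=-\sum_{i\ge1}2^{-i}\eta_{t+i}$. This process is mixing, so (2.2) holds. It is not $\alpha$-mixing, because the binary digits of $\epsilon_1$ determine all later innovations.

The following criterion verifies Assumption 2 without densities.

**Proposition 2.1.** *Let Assumption 4 hold with ergodic innovations. Suppose that $\epsilon_0$ is not almost surely equal to a measurable function of $(\epsilon_t)_{t\ne0}$. Then $Y_0$ has no atoms. Neither has $z$, for any $x_0$ that is a measurable function of $(\epsilon_t)_{t\le0}$.*

## 3 Implications

We now turn to inference under Assumption 4. The innovations need not be centered or uncorrelated. An intercept, and further stable autoregressive roots started in their stationary state, can therefore be absorbed into $\epsilon_t$.

### 3.1 A Feasible t-Test

By Lemma 2.1, $\tau_T$ is approximately the last term of a stationary sequence. Its critical values can be read from the earlier terms, as in the end-of-sample tests of Andrews (2003). Put
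$$\hat\beta:=\hat\rho^{-1},\qquad \hat\epsilon_t:=x_t-\hat\rho x_{t-1},\qquad \hat y_t:=\sum_{i=1}^t\hat\beta^{t-i}\hat\epsilon_i .$$
Let $\hat F_T$ be the empirical distribution function of $(1-\hat\beta^2)^{1/2}\hat y_t$, $1\le t\le T$.

**Proposition 3.1.** *Let Assumptions 2 and 4 hold. If the innovations are ergodic and $Y_0$ has no atoms, then $\hat F_T(\tau_T)\overset{D}{\to}U(0,1)$.*

This test needs neither Gaussianity nor a bandwidth. In general, however, it does not use all the information in the sample.

### 3.2 Conditional Inference

Since $\rho=(x_T-\epsilon_T)/x_{T-1}$, learning $\rho$ amounts to learning the last innovation. Changing $\rho$ by an amount of order $\rho^{-T}$ moves the residuals approximately along $(\beta^{T-t})_{t\le T}$. The quasi-differences of the innovations are unaffected by such a move. Accordingly, define
$$\eta_t:=\epsilon_t-\rho\epsilon_{t-1},\qquad \mathcal G_t:=\sigma(\eta_s:s\le t),\qquad \Pi_t:=\text{the conditional law of }\epsilon_t\text{ given }\mathcal G_t ,$$
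with versions chosen so that $\Pi_t=\Pi_0\circ\theta^t$. For $t\le T$, the variable
$$\epsilon^\circ_t:=\epsilon_t-\beta^{T-t}\epsilon_T=-\sum_{i=t+1}^T\beta^{i-t}\eta_i \tag{3.1}$$
is $\mathcal G_T$-measurable. Conditioning on invariants in this way is the idea of Pitman (1939), used for iid explosive models by Koul and Pflug (1990).

We estimate $\Pi_T$ by looking for earlier dates that resemble date $T$. This adapts the forecasting scheme of Morvai, Yakowitz and Algoet (1997). The additional difficulties here are that the conditioning sequence is unobserved, and that the estimate must not carry information about $\epsilon_T$ beyond $\mathcal G_T$.

Choose integers $k=k_T\to\infty$ with $(6k)^k=o(T)$, for instance $k=\lceil\sqrt{\log T}\,\rceil$. Draw one independent $u\sim U(0,1)$, and define the rounding $[a]:=\lfloor ka+u\rfloor/k$.

1. Compute $\check\rho:=x_T/x_{T-1}$, $\check\epsilon_t:=x_t-\check\rho x_{t-1}$ and $\check\eta_t:=\check\epsilon_t-\check\rho\check\epsilon_{t-1}$.
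2. For $k<t\le T$, form the word $\check W_t:=([\arctan\check\eta_t],\dots,[\arctan\check\eta_{t-k+1}])$.
3. Let $\hat\Pi_T$ be the empirical law of $[\check\epsilon_t]$ over the dates $k<t\le T$ with $\check W_t=\check W_T$.

Let $\hat q_p$ be the lower $p$-quantile of $\hat\Pi_T$. For $\alpha\in(0,1)$ and $\varepsilon\ge0$, set
$$C_T(\varepsilon):=\{r:\ \hat q_{\alpha/2}-\varepsilon\le x_T-rx_{T-1}\le\hat q_{1-\alpha/2}+\varepsilon\}.$$

**Theorem 3.1.** *Let Assumptions 2 and 4 hold.*

*(i) $d_{BL}(\hat\Pi_T,\Pi_T)\overset{\mathbb P}{\to}0$.*

*(ii) For every $\varepsilon>0$, the interval $C_T(\varepsilon)$ has length $O_{\mathbb P}(|\rho|^{-T})$, and $\liminf_T\mathbb P(\rho\in C_T(\varepsilon))\ge1-\alpha$.*

*(iii) If $\Pi_0$ almost surely has no atoms, then $\mathbb P(\rho\in C_T(0)\mid\mathcal G_T)\overset{\mathbb P}{\to}1-\alpha$.*

Neither mixing nor ergodicity is assumed. The conditions on atoms hold for a large class of latent-state models.

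**Assumption 5.** The innovations have the law of $(\mu_t+\lambda_t\zeta_t)$. Here $(\mu_t,\lambda_t)$ is stationary, $\lambda_t>0$ and $\mathbb E\log^+(1/\lambda_0)<\infty$. The $\zeta_t$ are iid with a density of bounded variation, and are independent of the sequence $(\mu_t,\lambda_t)$.

**Lemma 3.1.** *Under Assumptions 4–5, $\Pi_0$ almost surely has no atoms, and Assumption 2 holds for every constant $x_0$.*

**Remark 3.1.** Assumption 5 covers stochastic volatility, regime switching, and iid uniform, exponential or stable innovations. It also covers every stationary Gaussian process with spectral density bounded away from zero, since an independent white noise can be split off. Invertible ARMA processes are a special case.

### 3.3 Optimal Estimation

Fix a bounded Lipschitz loss $\ell:\mathbb R\to[0,\infty)$ and define
$$R(\ell):=\mathbb E\Big[\inf_{a\in\mathbb R}\int\ell(e-a)\,\Pi_0(de)\Big].$$
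Let $a_T(\mu)$ be the first rational $a$, in a fixed enumeration, for which $\int\ell(e-a)\mu(de)$ is within $1/T$ of its infimum. Our estimator is
$$\tilde\rho:=\frac{x_T-a_T(\hat\Pi_T)}{x_{T-1}} .$$

To assess it, embed (2.1) in the models
$$x_t=rx_{t-1}+\epsilon_t+\sigma\xi_t,\qquad 1\le t\le T, \tag{3.2}$$
with the same $x_0$. The $\xi_t$ are iid $N(0,1)$ and independent of everything else. For an estimator $\bar\rho$, write
$$R_T(\bar\rho;r,\sigma):=\mathbb E_{r,\sigma}\,\ell\big(x_{T-1}(\bar\rho-r)\big).$$
Up to the factor $\pm\sqrt{1-\beta^2}$, scaling by $x_{T-1}$ is asymptotically the same as scaling by $\sqrt{B_T}$. Finally, let
$$\mathcal V_T:=\{(r,\sigma):\ |r-\rho|\le|\beta|^{T/2},\ 0\le\sigma\le|\beta|^{T/4}\}.$$

**Theorem 3.2.** *Let (2.1) satisfy Assumptions 2 and 4.*

*(i) $\sup_{(r,\sigma)\in\mathcal V_T}|R_T(\tilde\rho;r,\sigma)-R(\ell)|\to0$.*

*(ii) Let $x_0$ be constant, let $H_T\to\infty$, and put $\sigma_T=|\beta|^{T/4}$. Then*
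$$\liminf_{T\to\infty}\ \inf_{\bar\rho}\ \sup_{|r-\rho|\le H_T|\beta|^T}R_T(\bar\rho;r,\sigma_T)\ \ge\ R(\ell). \tag{3.3}$$
*The infimum is over all estimators, including randomized ones and those that use the law of the innovations.*

*(iii) If $x_0$ is constant and Assumption 5 holds, then (3.3) also holds with $\sigma_T=0$.*

Thus, for constant $x_0$, the minimax risk over $\mathcal V_T$ converges to $R(\ell)$, and $\tilde\rho$ attains it. Under Assumption 5, even exact knowledge of the innovation law in the unperturbed model does not lower this risk.

**Remark 3.2.** The exponentially small noise in (ii) cannot be dropped in general. Take Example 2.1 with $\rho=2$, $x_0=0$ and $\ell(e)=\min(1,|e|)$. Then $\Pi_0$ is uniform on $[-1,0]$, so $R(\ell)>0$. With $\sigma=0$, however, $x_2-4x_1=(r-2)x_1+\eta_2$. For $|r-2|<1/2$, rounding reveals $\eta_2$ and hence the exact value of $r$.

### 3.4 Results for Gaussian ARMA Innovations

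Let $x_0=0$, and let $\epsilon_t=\psi(L)\zeta_t$ be a causal, invertible ARMA process with $\zeta_t$ iid $N(0,1)$. Put $\Gamma:=\gamma_0+2\sum_{h\ge1}\gamma_h\beta^h$ and $c_\alpha:=\Phi^{-1}(1-\alpha/2)$. The t-statistic has limit $N(0,\Gamma)$ (Blumensaat, 2026, Proposition 3.1). The length of the resulting interval, multiplied by $\sqrt{B_T}$, therefore tends to $2c_\alpha\sqrt\Gamma$.

**Corollary 3.1.** *In this setting $\Pi_0$ is normal with variance $(1-\beta^2)\psi(\beta)^2$. The interval $C_T(0)$ has asymptotic coverage $1-\alpha$, and*
$$\sqrt{B_T}\,\operatorname{length}C_T(0)\overset{\mathbb P}{\to}2c_\alpha|\psi(\beta)| .$$
*Unless the innovations are white noise, $\psi(\beta)^2<\Gamma$. In that case the limiting risk of least squares exceeds $R(\ell)$ for every nonconstant loss that is a nondecreasing function of $|e|$.*

**Remark 3.3.** The variance formula is an instance of Szegő's classical extremal problem. For AR(1) innovations with coefficient $\varphi$,
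$$\frac{\Gamma}{\psi(\beta)^2}=\frac{1-\varphi^2\beta^2}{1-\varphi^2}.$$
The gain over least squares is thus unbounded for every fixed $\rho$.

## 4 Conclusion

Ergodic-theoretic mixing characterizes Anderson's limit law in the sense of Theorem 2.2, while inference on the root needs no mixing at all. For stationary innovations, the best attainable accuracy is determined by the conditional law $\Pi_T$, which can be learned from the observed path. The results concern a fixed explosive root, a fixed innovation law and bounded losses. We claim no rate for $\hat\Pi_T$, whose convergence may be slow, and no uniformity as $|\rho|\downarrow1$.

## A Proofs

### A.1 Preliminary Results

Call a random sequence *subexponential* if it is almost surely $O(e^{\varepsilon T})$ for every $\varepsilon>0$. Symbols introduced in a proof are local to it.

**Lemma A.1.** *Under Assumption 1, the series $U_t:=\sum_{i\ge1}\beta^i\epsilon_{t+i}$ converge absolutely almost surely. Both $\max_{1\le t\le T}|\epsilon_t|$ and $\max_{0\le t\le T}|U_t|$ are subexponential. Moreover, $\sum_{j=m}^{T-1}|\beta|^j|\epsilon_{T-j}|\to0$ in probability as $m\to\infty$, uniformly in $T$.*

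**Proof.** The function $\pi(s):=\sup_t\mathbb P(|\epsilon_t|>e^s)$ is nonincreasing and integrable on $[0,\infty)$. Hence $\sum_j\pi(\varepsilon j)<\infty$ for each $\varepsilon>0$. By Borel–Cantelli, $|\epsilon_t|=O(e^{\varepsilon t})$ almost surely. Taking $\varepsilon<\log|\rho|$ gives absolute convergence and $|U_t|=O(e^{\varepsilon t})$.

The last sum is at most $\sum_{j\ge m}|\beta|^{j/2}$, except on an event of probability at most $\sum_{j\ge m}\pi(\tfrac j2\log|\rho|)$. ∎

We use two standard facts from ergodic theory (Kac, 1947; Petersen, 1983, Chapter 2).

**(E1)** Under an invertible measure-preserving map, almost every point of a measurable set $A$ returns to $A$. The first-return map preserves the restriction of $\mathbb P$ to $A$, and the return time $\nu$ satisfies $\int_A\nu\,d\mathbb P\le1$. The inequality needs no ergodicity, because the $j$-th images of the sets $A\cap\{\nu>j\}$, $j\ge0$, are disjoint.

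**(E2)** If $S$ preserves $\mathbb P$, $\Delta\ge0$ is integrable and $a>0$, then
$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}\Delta\circ S^j>a\Big)\le\frac{\mathbb E\Delta}{a}.$$

We also use a consequence of backward substitution. If $x_t=rx_{t-1}+e_t$ with $|r|>1$, then
$$|x_{t-1}-r^{t-T}x_{T-1}|=\Big|\sum_{i=t}^{T-1}r^{t-1-i}e_i\Big|\le\frac{\max_{1\le i\le T}|e_i|}{|r|-1},\qquad 1\le t\le T. \tag{A.1}$$

### A.2 Proofs of Section 2

#### A.2.1 Proof of Lemma 2.1

We have $x_{t-1}=\rho^{t-2}z-U_{t-1}$. Insert this in $A_T$ and $B_T$ and apply Lemma A.1. For every $c\in(|\beta|,1)$, almost surely,
$$z_T=z+O(c^T),\qquad \beta^{T-2}A_T=zy_T+O(c^T),\qquad \beta^{2(T-2)}B_T=\frac{z^2}{1-\beta^2}+O(c^T).$$
Here $z\ne0$, the sequence $y_T$ is subexponential, and $\operatorname{sign}(x_{T-1})=\operatorname{sign}(\rho^{T-2}z)$ eventually. Since $c$ is arbitrary, the three claims follow by division. ∎

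#### A.2.2 Proof of Theorem 2.1

Let $y_{T,m}:=\sum_{j=0}^m\beta^j\epsilon_{T-j}$. The variable $z_{m+1}$ is a continuous function of $(x_0,\epsilon_1,\dots,\epsilon_m)$. For real $a,b$ and fixed $m$, Assumption 3 therefore gives
$$\mathbb Ee^{iay_{T,m}+ibz_{m+1}}-\mathbb Ee^{iay_{T,m}}\,\mathbb Ee^{ibz_{m+1}}\to0 .$$
As $m\to\infty$, Lemma A.1 gives $z_{m+1}\to z$, and $y_T-y_{T,m}\to0$ in probability uniformly in $T>m$. Hence
$$\mathbb Ee^{iay_T+ibz}\to\mathbb Ee^{iay}\,\mathbb Ee^{ibz}.$$
Since $z_T\to z$ almost surely, the first claim follows. The second follows from Lemma 2.1 and the continuous mapping theorem. ∎

#### A.2.3 Proof of Theorem 2.2

Since $Y_T-y_T\to0$, we may replace $y_T$ by $Y_T$ in Lemma 2.1. This proves (i).

*Proof of (ii).* Write $\mathbf Y_T:=(Y_T,\dots,Y_{T+m})$ and $\mathbf Y':=(Y_0',\dots,Y_m')$. Mixing implies $\mathbb E[f(z)g(\mathbf Y_T)]\to\mathbb Ef(z)\,\mathbb Eg(\mathbf Y_0)$ for bounded measurable $f,g$. This gives (2.2).

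Conversely, fix $A\in\sigma(\epsilon_t:t\le0)$ and put $Z:=\sum_{t\ge1}\beta^{t-1}\epsilon_t$. Choose $a_n\to\infty$ such that neither $-a_n$ nor $-a_n^2$ is an atom of $Z$. The initial value defined by $\rho x_0=a_n1_A+a_n^21_{A^c}$ is admissible, and
$$w_n:=\frac{a_n}{a_n1_A+a_n^21_{A^c}+Z}\overset{a.s.}{\to}1_A .$$
For each $n$, (2.2) gives $w_n\mathbf Y_T\overset{D}{\to}w_n\mathbf Y'$ as $T\to\infty$. The law of $\mathbf Y_T$ does not depend on $T$, so $(w_n-1_A)\mathbf Y_T\to0$ in probability as $n\to\infty$, uniformly in $T$. Hence $1_A\mathbf Y_T\overset{D}{\to}1_A\mathbf Y'$. For bounded continuous $g$, subtracting $\mathbb P(A^c)g(0)$ yields
$$\mathbb E[1_A\,g(\mathbf Y_T)]\to\mathbb P(A)\,\mathbb Eg(\mathbf Y_0).$$

By stationarity this extends to $A\in\sigma(\epsilon_t:t\le n)$ for any $n$, and by approximation to all $A$. Because $\epsilon_t=Y_t-\beta Y_{t-1}$, the functions $g(Y_j,\dots,Y_{j+m})$, with $j\in\mathbb Z$ and $m\ge0$, are dense in $L^1$ of the sequence space. Approximating $1_B$ by them proves mixing.

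*Proof of (iii).* The pair $(Y_T,z)$ is centered Gaussian with equal variances. The common variance is positive, since $\epsilon_t=Y_t-\beta Y_{t-1}$. If $c_T$ is the correlation, then $Y_T/z$ has the law of $c_T+(1-c_T^2)^{1/2}\,C$ with $C$ standard Cauchy. So $N_T$ has a standard Cauchy limit exactly when
$$K_T:=\operatorname{cov}(Y_T,z)=\sum_{i,j\ge0}\beta^{i+j}\gamma_{T-1-i-j}\to0 .$$
If $\gamma_h\to0$, this holds by dominated convergence. The converse follows from $\gamma_{T-1}=K_T-2\beta K_{T-1}+\beta^2K_{T-2}$. ∎

#### A.2.4 Proof of Proposition 2.1

The argument resembles that of the Hewitt–Savage zero-one law. Fix $a$ and let $E:=\{z=a\}$. Replace $\epsilon_n$ by a conditionally independent copy $\epsilon_n'$, given all other innovations. The modified sequence has the original law. Let $E_n$ be the event $E$ for that sequence.

If an event $F$ depends on finitely many coordinates, then $\mathbb P(E\triangle E_n)\le2\mathbb P(E\triangle F)$ for large $n$. Hence $\mathbb P(E\triangle E_n)\to0$. For $n\ge1$ the replacement changes $z$ by $\beta^{n-1}(\epsilon_n'-\epsilon_n)$, so $\epsilon_n'=\epsilon_n$ on $E\cap E_n$.

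Put $\phi:=\mathbb P(\epsilon_0'\ne\epsilon_0\mid(\epsilon_t)_{t\in\mathbb Z})$. We have shown that
$$\mathbb E[1_E\,\phi\circ\theta^n]=\mathbb P(E,\ \epsilon_n'\ne\epsilon_n)\to0 .$$
By the ergodic theorem, the Cesàro limit of the left side is $\mathbb P(E)\,\mathbb E\phi$. The hypothesis says that $\mathbb E\phi>0$, so $\mathbb P(E)=0$. For $Y_0$, use the same argument with $n\to-\infty$. ∎

### A.3 Proofs of Sections 3.1 and 3.2

#### A.3.1 Proof of Proposition 3.1

Lemma 2.1 gives $\hat\rho-\rho=O_{\mathbb P}(|\beta|^T)$, while $\sum_{t=1}^T|x_{t-1}|=O(|\rho|^T)$ almost surely. Thus $\sum_{t=1}^T|\hat\epsilon_t-\epsilon_t|=O_{\mathbb P}(1)$. Fix $b\in(|\beta|,1)$. With probability tending to one $|\hat\beta|\le b$, and then
$$\sum_{t=1}^T|\hat y_t-Y_t|\le\frac{|Y_0|+\sum_{t=1}^T|\hat\epsilon_t-\epsilon_t|}{1-b}+\frac{T|\hat\beta-\beta|\max_{1\le t\le T}|\epsilon_t|}{(1-b)^2}=O_{\mathbb P}(1).$$
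The empirical laws of $(\hat y_t)$ and $(Y_t)$ are therefore at $d_{BL}$-distance $O_{\mathbb P}(1/T)$.

Let $F$ be the continuous distribution function of $\sqrt{1-\beta^2}\,Y_0$. The ergodic theorem and Pólya's theorem give $\sup|\hat F_T-F|\overset{\mathbb P}{\to}0$. By Theorem 2.2(i), $F(\tau_T)\overset{D}{\to}U(0,1)$. ∎

#### A.3.2 Estimation of the Conditional Law

Define the words $W_t$, $t\in\mathbb Z$, like $\check W_t$ but with $\eta$ in place of $\check\eta$. Let
$$\mathcal M:=\{k<t\le T:W_t=W_T\},\qquad J:=|\mathcal M|\ge1 .$$
Let $\Pi_T^\circ$ be the empirical law of $[\epsilon_t^\circ]$ over $t\in\mathcal M$. By (3.1), it is measurable with respect to $\mathcal G_T\vee\sigma(u)$.

**Lemma A.2.** *Let Assumptions 2 and 4 hold, and generate the data by (3.2) along any sequence $(r,\sigma)\in\mathcal V_T$. Then $\mathbb P(x_{T-1}\ne0,\ \hat\Pi_T=\Pi_T^\circ)\to1$.*

**Proof.** Put $e_t:=\epsilon_t+\sigma\xi_t$. The sequence $\max_{1\le t\le T}(|\epsilon_t|+|\xi_t|)$ is subexponential. Dominated convergence of the series gives
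$$r^{2-T}x_{T-1}=rx_0+\sum_{i=1}^{T-1}r^{1-i}e_i\overset{a.s.}{\to}z .$$
Since $(r/\rho)^T\to1$, it follows that $1/x_{T-1}=O(|\beta|^T)$ almost surely. Next,
$$\check\rho-r=\frac{e_T}{x_{T-1}},\qquad \check\epsilon_t=e_t-e_T\frac{x_{t-1}}{x_{T-1}} .$$
We also have $\sup_{j\ge0}|r^{-j}-\beta^j|=O(|r-\rho|)$. Together with (A.1), these facts show that $\max_t|\check\epsilon_t-\epsilon_t^\circ|=O(|\beta|^{T/5})$ almost surely.

Because $\epsilon_t^\circ-\rho\epsilon_{t-1}^\circ=\eta_t$,
$$\check\eta_t-\eta_t=(\check\epsilon_t-\epsilon_t^\circ)-\rho(\check\epsilon_{t-1}-\epsilon_{t-1}^\circ)-(\check\rho-\rho)\check\epsilon_{t-1}.$$
Hence $\max_t|\check\eta_t-\eta_t|=O(|\beta|^{T/5})$ as well.

For fixed $a,b$, the probability over $u$ that $[a]\ne[b]$ is at most $k|a-b|$. The construction involves at most $2T$ roundings, and $\arctan$ is 1-Lipschitz. Conditionally on everything but $u$, the probability that any rounding differs is therefore $O(kT|\beta|^{T/5})$, which tends to zero almost surely. Bounded convergence completes the proof. ∎

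**Lemma A.3.** *Under Assumption 4, $\mathbb E\,d_{BL}(\Pi_T^\circ,\Pi_T)\to0$.*

**Proof.** We condition on $u$. All bounds below are uniform in $u$. Let $\Pi_T^*$ be the empirical law of $\epsilon_t$ over $t\in\mathcal M$. Then
$$d_{BL}(\Pi_T^\circ,\Pi_T^*)\le\frac1k+\frac{|\epsilon_T|}{(1-|\beta|)J}. \tag{A.2}$$
In Steps 1–3 we use stationarity to relabel date $T$ as date $0$.

*Step 1: the number of matches.* Let $0=\nu_0<\nu_1<\cdots$ be the lags $n$ with $W_{-n}=W_0$. Apply (E1) to $\theta^{-1}$ on each set $\{W_0=w\}$. There are at most $(6k)^k$ such sets. Thus the $\nu_j$ are finite, the map $S:=\theta^{-\nu_1}$ preserves $\mathbb P$, and $\mathbb E\nu_1\le(6k)^k$.

Moreover, $W_0\circ S=W_0$, $S^j=\theta^{-\nu_j}$ and $\nu_n=\sum_{j<n}\nu_1\circ S^j$. For fixed $n$, Markov's inequality gives
$$\mathbb P(J\le n)=\mathbb P(\nu_n\ge T-k)\le\frac{n(6k)^k}{T-k}\to0 . \tag{A.3}$$
In particular, (A.2) tends to zero in probability.

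Now fix a 1-Lipschitz $f$ with $|f|\le1$. Put $D:=f(\epsilon_0)-\Pi_0f$ and $\bar D_n:=n^{-1}\sum_{j<n}D\circ S^j$. After relabeling, $\Pi_T^*f-\Pi_Tf$ becomes
$$\bar D_J+\Big(\frac1J\sum_{j<J}(\Pi_0f)\circ S^j-\Pi_0f\Big). \tag{A.4}$$

*Step 2: the first term of (A.4).* The variables $\nu_j$ and $\Pi_{-\nu_j}f$ are $\mathcal G_0$-measurable. By (3.1), so is $V_j:=\epsilon_{-\nu_j}-\beta^{\nu_j}\epsilon_0$. Write
$$D\circ S^j=\big(f(V_j)-\Pi_{-\nu_j}f\big)+\big(f(\epsilon_{-\nu_j})-f(V_j)\big).$$
The first bracket is orthogonal to $D$, because $\mathbb E[D\mid\mathcal G_0]=0$. Since $|D|\le2$ and $\nu_j\ge j$,
$$|\mathbb E[D\cdot D\circ S^j]|\le2\,\mathbb E\min(2,|\beta|^j|\epsilon_0|).$$
The logarithmic moment makes the right side summable in $j$. As $S$ preserves $\mathbb P$, we obtain $\mathbb E\bar D_n^2\le C/n$, with $C$ independent of $k$ and $u$.

For $i^2\le n<(i+1)^2$ we have $|\bar D_n|\le|\bar D_{i^2}|+4/i$. Hence
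$$\mathbb E\sup_{n\ge m^2}|\bar D_n|\le\Big(\sum_{i\ge m}\frac{C}{i^2}\Big)^{1/2}+\frac4m .$$
The right side vanishes as $m\to\infty$. With (A.3), this gives $\bar D_J\overset{\mathbb P}{\to}0$.

*Step 3: the second term of (A.4).* Let $\Delta:=|\Pi_0f-\mathbb E[\Pi_0f\mid W_0]|$. Given $\varepsilon>0$, approximate $\Pi_0f$ within $\varepsilon$ in $L^1$ by a Lipschitz function of $(\arctan\eta_0,\dots,\arctan\eta_{-p})$, for some finite $p$. For $k>p$, that function is uniformly within $O(1/k)$ of a function of $W_0$. Thus $\mathbb E\Delta\le2\varepsilon+O(1/k)$, and so $\mathbb E\Delta\to0$.

The variable $\mathbb E[\Pi_0f\mid W_0]$ is $S$-invariant. The second term of (A.4) is therefore at most $2\sup_nn^{-1}\sum_{j<n}\Delta\circ S^j$ in absolute value. It tends to zero in probability by (E2).

*Step 4: uniformity in $f$.* Fix $K,\varepsilon>0$ and let $\chi(e):=\min(1,(|e|-K)^+)$. By Arzelà–Ascoli, the class defining $d_{BL}$ contains a finite set $\{f_i\}$ that is $\varepsilon$-dense in it for the uniform norm on $[-K-1,K+1]$. Every $f$ in the class then satisfies $|f-f_i|\le\varepsilon+2\chi$ for some $i$. Consequently,
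$$d_{BL}(\Pi_T^*,\Pi_T)\le\max_i|\Pi_T^*f_i-\Pi_Tf_i|+2|\Pi_T^*\chi-\Pi_T\chi|+2\varepsilon+4\Pi_T\chi .$$
The first two terms vanish in mean by Steps 2–3 and boundedness. Also, $\mathbb E\,\Pi_T\chi\le\mathbb P(|\epsilon_0|>K)$. Let $T\to\infty$, and then $K\to\infty$ and $\varepsilon\to0$. ∎

#### A.3.3 Proof of Theorem 3.1

Part (i) follows from Lemmas A.2–A.3 with $(r,\sigma)=(\rho,0)$. The law of $\Pi_T$ does not depend on $T$, so (i) implies $\hat q_p=O_{\mathbb P}(1)$ for $0<p<1$. Since $1/x_{T-1}=O(|\beta|^T)$, the claim on the length follows.

By Lemma A.2, we may replace $\hat q_p$ by the quantile $q_p$ of $\Pi_T^\circ$. The conditional law of $\epsilon_T$ given $\mathcal G_T\vee\sigma(u)$ is $\Pi_T$. After the replacement, the coverage probability given this $\sigma$-field is therefore
$$\Pi_T\big([q_{\alpha/2}-\varepsilon,\ q_{1-\alpha/2}+\varepsilon]\big).$$
For $0<\varepsilon\le1$, a piecewise linear test function shows that this is at least $1-\alpha-d_{BL}(\Pi_T^\circ,\Pi_T)/\varepsilon$. This proves (ii).

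For (iii), let $F_T$ and $F_T^\circ$ be the distribution functions of $\Pi_T$ and $\Pi_T^\circ$. For $0<h\le1$, piecewise linear test functions give
$$\sup|F_T^\circ-F_T|\le\frac{d_{BL}(\Pi_T^\circ,\Pi_T)}{h}+\sup_a\Pi_T([a,a+h]).$$
The law of the last term does not depend on $T$, and the term vanishes almost surely as $h\to0$. Hence $\sup|F_T^\circ-F_T|\overset{\mathbb P}{\to}0$. Since $F_T$ is continuous and $F_T^\circ(q_p-)\le p\le F_T^\circ(q_p)$,
$$|F_T(q_p)-p|\le\sup|F_T^\circ-F_T|\overset{\mathbb P}{\to}0. \tag{A.5}$$
The conditional coverage thus tends to $1-\alpha$ in $L^1$. Taking expectations given $\mathcal G_T$ proves (iii). ∎

#### A.3.4 Proof of Lemma 3.1

Both claims depend only on the law of the innovations, so take $\epsilon_t=\mu_t+\lambda_t\zeta_t$. Given all these variables except $\zeta_1$, the limit $z$ is an affine function of $\zeta_1$ with slope $\lambda_1>0$. This gives Assumption 2.

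Let $\boldsymbol\epsilon:=(\epsilon_{-j})_{j\ge0}$ and $\mathbf v:=(\beta^j)_{j\ge0}$. Let $V$ be the total variation of the density $\phi$ of $\zeta_0$, so that $\int|\phi(x+a)-\phi(x)|\,dx\le V|a|$. Conditioning on the latent sequence, the total variation distance between the laws of $\boldsymbol\epsilon$ and $\boldsymbol\epsilon+h\mathbf v$ is at most
$$\mathbb E\min\Big(1,\ V|h|\sum_{j\ge0}|\beta|^j/\lambda_{-j}\Big).$$
The series converges almost surely, by Lemma A.1 applied to $(1/\lambda_{-j})$. The distance therefore tends to zero as $h\to0$.

Let $E$ be the set of sequences whose coordinate $\epsilon_0$ is an atom of the associated measure $\Pi_0$. Adding $h\mathbf v$ moves $\epsilon_0$ by $h$ and leaves $(\eta_t)_{t\le0}$, and hence $\Pi_0$, unchanged. So each line in direction $\mathbf v$ meets $E$ in a countable set. By Fubini's theorem, $\mathbb P(\boldsymbol\epsilon+h\mathbf v\in E)=0$ for almost every $h$. Letting $h\to0$ through such values gives $\mathbb P(\boldsymbol\epsilon\in E)=0$. This probability is the expected total mass of the atoms of $\Pi_0$. ∎

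### A.4 Proofs of Section 3.3

#### A.4.1 Proof of Theorem 3.2(i)

Take any sequence $(r,\sigma)\in\mathcal V_T$. On the event of Lemma A.2,
$$x_{T-1}(\tilde\rho-r)=\epsilon_T+\sigma\xi_T-a_T(\Pi_T^\circ).$$
Since $\ell$ is bounded and Lipschitz, conditioning on $\mathcal G_T\vee\sigma(u)$ gives
$$R_T(\tilde\rho;r,\sigma)=\mathbb E\int\ell\big(e-a_T(\Pi_T^\circ)\big)\,\Pi_T(de)+o(1).$$
Let $C_\ell$ bound both $\ell$ and its Lipschitz constant. By the definition of $a_T$, the expectation lies between $R(\ell)$ and
$$R(\ell)+\frac1T+2C_\ell\,\mathbb E\,d_{BL}(\Pi_T^\circ,\Pi_T).$$
Apply Lemma A.3. The sequence was arbitrary, so the convergence is uniform over $\mathcal V_T$. ∎

The lower bound uses the following lemma, which controls the joint density at exponentially small scales.

**Lemma A.4.** *In the setting of Theorem 3.2(ii) or (iii), the vector $\mathbf e:=(\epsilon_t+\sigma_T\xi_t)_{t=1}^T$ has a density $p_T$. There are measurable functions $\underline p_T\ge0$ with $\int\underline p_T\to1$ such that*
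$$p_T(\mathbf w')\ge\underline p_T(\mathbf w)\quad\text{whenever}\quad\|\mathbf w'-\mathbf w\|_\infty\le|\beta|^{T/2}.$$

**Proof.** In both cases $\mathbf e$ has the law of $(\mu_t+\lambda_t\zeta_t)_{t=1}^T$, where $\zeta_t$ has a density $\phi$ of finite total variation $V$. In case (ii), take $\mu_t=\epsilon_t$, $\lambda_t=\sigma_T$ and $\zeta_t=\xi_t$.

Put $a_t:=|\beta|^{T/2}/\lambda_t$. Then $\sum_{t=1}^Ta_t\to0$ almost surely. In case (ii) the sum equals $T|\beta|^{T/4}$, and in case (iii) the sequence $\max_{1\le t\le T}1/\lambda_t$ is subexponential.

Let $\mathsf V(x)$ be the variation of $\phi$ on $(-\infty,x]$, and define
$$\phi_a(x):=\big(\phi(x)-\mathsf V(x+a)+\mathsf V(x-a)\big)^+.$$
Then $\phi(x')\ge\phi_a(x)$ for $|x'-x|\le a$, and $\int\phi_a\ge1-2aV$. Set
$$p_T(\mathbf w):=\mathbb E\prod_{t=1}^T\frac1{\lambda_t}\phi\Big(\frac{w_t-\mu_t}{\lambda_t}\Big),\qquad \underline p_T(\mathbf w):=\mathbb E\prod_{t=1}^T\frac1{\lambda_t}\phi_{a_t}\Big(\frac{w_t-\mu_t}{\lambda_t}\Big).$$
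The required inequality holds factor by factor. Finally, $1\ge\int\underline p_T\ge\mathbb E(1-2V\sum_ta_t)^+\to1$. ∎

#### A.4.2 Proof of Theorem 3.2(ii) and (iii)

Reducing $H_T$ only reduces the supremum, so assume $H_T\le T$ and put $h:=H_T|\beta|^T$. We bound the average risk
$$\bar R:=\frac1{2h}\int_{-h}^hR_T(\bar\rho;\rho+\delta,\sigma_T)\,d\delta$$
from below, uniformly in $\bar\rho$. By conditioning on any randomization, we may assume that $\bar\rho$ is a function of the data.

*Step 1: coordinates.* The data are equivalent to $\mathbf w:=(x_t-\rho x_{t-1})_{t=1}^T$. Write $\mathbf x(\mathbf w):=(x_0,\dots,x_{T-1})$. Under the root $\rho+\delta$, the vector $\mathbf w$ has density $p_T(\mathbf w-\delta\mathbf x(\mathbf w))$, since the transformation is triangular with unit Jacobian.

Let $\mathbf v:=(\beta^{T-1},\dots,\beta,1)$. Write $\mathbf w=\omega+s\mathbf v$, where the last coordinate of $\omega$ is zero. Then $d\mathbf w=d\omega\,ds$. Let $X=X(\omega)$ be the value of $x_{T-1}$ when $\mathbf w=\omega$. Its value at $\omega+s\mathbf v$ is
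$$X_s=X+(T-1)\beta s .$$
By (A.1), $\mathbf x(\mathbf w)=X_s\mathbf v+\mathbf n$ with $\|\mathbf n\|_\infty\le\|\mathbf w\|_\infty/(|\rho|-1)$.

For fixed $(\omega,s)$ with $X_s\ne0$, change variables from $\delta$ to $b:=s-\delta X_s$, with Jacobian $1/|X_s|$. Then
$$\mathbf w-\delta\mathbf x(\mathbf w)=\omega+b\mathbf v-\delta\mathbf n,\qquad x_{T-1}(\bar\rho-\rho-\delta)=b-a(\omega,s), \tag{A.6}$$
where $a(\omega,s):=s-X_s(\bar\rho-\rho)$ does not depend on $b$.

*Step 2: restricting the integral.* Fix $\kappa\in(0,1/2)$ and let
$$G_T:=\big\{\omega+b\mathbf v:\ \|\omega+b\mathbf v\|_\infty\le|\rho|^{T/4},\ \ |b|<\kappa h|X(\omega)|,\ \ h|X(\omega)|\le T^2\big\}.$$
For the random vector $\mathbf e$ of Lemma A.4, we have $b=e_T=O_{\mathbb P}(1)$ and
$$\beta^{T-2}X(\mathbf e-e_T\mathbf v)=\rho x_0+\sum_{t=1}^{T-1}\beta^{t-1}e_t-(T-1)\beta^{T-1}e_T\overset{a.s.}{\to}z .$$
Thus $h|X|/H_T\to\beta^2|z|>0$. Since $\|\mathbf e\|_\infty$ is subexponential, $\mathbb P(\mathbf e\in G_T)\to1$. Together with $\underline p_T\le p_T$ and $\int\underline p_T\to1$, this gives
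$$\int|p_T-\underline p_T1_{G_T}|\to0. \tag{A.7}$$

Now let $\omega+b\mathbf v\in G_T$ and $|s|\le\bar s(\omega):=(1-2\kappa)h|X|$. For all $T$ beyond a deterministic threshold,
$$|X_s-X|\le Th|X|\le\kappa|X|,\qquad |\delta|=\frac{|s-b|}{|X_s|}\le h,$$
and
$$\|\delta\mathbf n\|_\infty\le\frac{h(|\rho|^{T/4}+T^2)}{|\rho|-1}\le|\beta|^{T/2}.$$
These points therefore lie in the domain of integration. By (A.6) and Lemma A.4, the density there is at least $\underline p_T(\omega+b\mathbf v)$.

*Step 3: the bound.* Since $\ell\ge0$, we may discard all other points. Using $|X_s|\le(1+\kappa)|X|$,
$$\bar R\ge\int_{G_T}\underline p_T(\omega+b\mathbf v)\int_{-\bar s(\omega)}^{\bar s(\omega)}\frac{\ell(b-a(\omega,s))}{2h(1+\kappa)|X|}\,ds\,d\omega\,db .$$
Substitute $s=c\,\bar s(\omega)$ and write $a_c(\omega):=a(\omega,c\,\bar s(\omega))$. By (A.7) and the boundedness of $\ell$,
$$\bar R\ge\frac{1-2\kappa}{1+\kappa}\cdot\frac12\int_{-1}^1\mathbb E\,\ell\big(e_T-a_c(\mathbf e-e_T\mathbf v)\big)\,dc-o(1),$$
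where the remainder does not depend on $\bar\rho$.

Let $\mathcal H:=\mathcal G_T\vee\sigma(\xi_1,\dots,\xi_T)$. By (3.1), $\mathbf e-e_T\mathbf v$ is $\mathcal H$-measurable, and so is $e_T-\epsilon_T$. The argument of $\ell$ is thus $\epsilon_T$ minus an $\mathcal H$-measurable variable. By independence of $(\xi_t)$, the conditional law of $\epsilon_T$ given $\mathcal H$ is $\Pi_T$. The expectation is therefore at least $R(\ell)$ for every $c$. Let $T\to\infty$, and then $\kappa\to0$. ∎

### A.5 Proof of Corollary 3.1

Assumptions 4 and 5 hold, so Lemma 3.1 and Theorem 3.1 give the coverage. By causality and invertibility, $(\eta_t)_{t\le0}$ spans the same closed Gaussian subspace as $(\zeta_t-\rho\zeta_{t-1})_{t\le0}$. A variable $\sum_{j\ge0}c_j\zeta_{-j}$ is orthogonal to this subspace exactly when $c_j=\rho c_{j+1}$ for all $j$. Within the span of $(\zeta_t)_{t\le0}$, the orthogonal complement is therefore spanned by the standard normal variable
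$$Z:=\sqrt{1-\beta^2}\sum_{j\ge0}\beta^j\zeta_{-j}.$$
We have $\operatorname{cov}(\epsilon_{-j},Z)=\sqrt{1-\beta^2}\,\beta^j\psi(\beta)$. The case $j=0$ shows that $\Pi_0$ is normal with the stated variance. The limiting length follows from (A.5) and $\sqrt{B_T}/|x_{T-1}|\to(1-\beta^2)^{-1/2}$.

Next, $\operatorname{cov}(Y_0,Z)=\psi(\beta)/\sqrt{1-\beta^2}$ and $\operatorname{var}Y_0=\Gamma/(1-\beta^2)$. By Cauchy–Schwarz, $\psi(\beta)^2\le\Gamma$. Equality requires $Y_0=\psi(L)(1-\beta L)^{-1}\zeta_0$ to be proportional to $Z$, which means that $\psi$ is constant.

Taking $a$ to be the mean of $\Pi_0$ gives $R(\ell)\le\mathbb E\,\ell(\sqrt{1-\beta^2}\,\psi(\beta)Z)$. By Lemma 2.1, the limiting risk of least squares is $\mathbb E\,\ell(\sqrt{(1-\beta^2)\Gamma}\,Z)$. For the stated losses, this is strictly larger when $\Gamma>\psi(\beta)^2$. ∎
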